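# Simultaneous confidence corridors from splines of any order for varying coefficient regression with sparse functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu, Wang, Härdle and Yang (2014) proved a Gumbel limit for the maximal standardized deviation of undersmoothed constant splines in a varying coefficient model with sparse Gaussian functional data. They left splines of higher order open. We obtain the law of this deviation for least squares splines of every order with equally spaced knots. The errors need not be Gaussian and the covariates may depend on time. We assume Hölder continuous design and variance functions, and finitely many moments tied to the number of knots. Under undersmoothing the law is explicit and free of unknown parameters. If the smoothness of the coefficient functions exceeds the spline order, undersmoothing can be dropped: an explicit law involving a Bernoulli polynomial then holds with polynomially small error, in a range that includes the mean square optimal number of knots. In that range we determine exactly when the usual corridor is valid, and we construct a corridor with polynomially small coverage error.

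**Keywords** B spline · Confidence corridor · Poisson approximation · Rice formula · Sparse functional data · Varying coefficient

**Mathematics Subject Classification** 62G08 · 62G15 · 62G32

## 1 Introduction

Longitudinal studies often record each subject at a few irregular times. No single trajectory can be recovered from such sparse functional data, but population curves can be estimated by pooling subjects. A standard description of covariate effects that change over time is the varying coefficient model (Hastie and Tibshirani 1993; Hoover et al. 1998)

$$Y_{ij}=\sum_{l=1}^d m_l(T_{ij})X_{ijl}+e_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i. \tag{1}$$

Questions about the overall shape of $m_l$ call for a simultaneous confidence corridor (SCC), and hence for the law of the largest standardized estimation error.

For regression splines, Wang and Yang (2009) obtained asymptotically exact corridors in the piecewise constant case and conservative ones in the piecewise linear case. The corridors of Huang et al. (2004) for model (1) are of Bonferroni type. Ma et al. (2012) extended the exact result to sparse functional data, and Gu et al. (2014, Theorem 2) extended it to (1). The latter theorem requires constant splines, Gaussian trajectories and errors, time-independent covariates, and undersmoothing. Its authors identify higher order splines as an open problem, because the relevant Gaussian process is then continuous and nonstationary. For local linear estimators of a mean curve, see Zheng et al. (2014) and Lou and Wu (2026).

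Three other lines of work are close to ours. First, Belloni et al. (2015), Cattaneo et al. (2020) and, for functional data, Cai and Hu (2024) approximate spline estimators by a sequence of Gaussian processes whose quantiles are then simulated. They cover designs that we do not, but do not give the law of the maximum explicitly. Neumeyer et al. (2025) give it for undersmoothed histograms.

Second, the volume-of-tube formula approximates the upper tail of the maximum (Sun and Loader 1994; Krivobokova et al. 2010). Luo and Zhou (2026) use it to find the order of the critical value for sieve estimators.

Third, Giné and Nickl (2010) and Bull (2013) prove Gumbel limits for certain wavelet density estimators. Konakov et al. (2021) obtain approximating laws with polynomial error for projection density estimators built separately on each cell. These statistics are not divided by the oscillating pointwise standard deviation, so the peaks of the variance govern their extremes.

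This paper answers the question of Gu et al. (2014) and strengthens their theorem further. Under the moment and regularity conditions of Appendix A.1 we prove the following.

1. For every spline order $p$, the maximal deviation of the undersmoothed estimator has an explicit pivotal law, jointly over the coefficient functions. The error is a negative power of $n$ plus a bias term.
2. If the coefficient functions have Hölder smoothness above $p$, an explicit law with polynomially small error holds once the number of knots exceeds a large multiple of $(n/\log n)^{1/(2p+1)}$. No undersmoothing is needed.
3. In the second setting, if $m_l^{(p)}\not\equiv0$, the undersmoothing condition is necessary as well as sufficient for the pivotal corridor. A data-driven critical value restores the nominal level when the condition fails.

Section 2 states the two theorems, and Section 3 derives the corridors. Section 4 decomposes the estimation error and states four propositions from which the theorems follow. Assumptions and proofs are in Appendix A.

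## 2 Spline estimation and asymptotic properties

Take $N_{\rm s}$ equally spaced interior knots in $[0,1]$. Put $K=N_{\rm s}+1$, $h=1/K$ and $\mu=nh\,\mathsf EN_1$, and call $[kh,(k+1)h)$ cell $k$. Values at $t=1$ are understood as left limits.

Let $M_p$ be the $p$-fold convolution of the indicator of $[0,1)$. The functions $B_J(t)=M_p(Kt-J)$, $1-p\le J\le K-1$, form a basis $\mathbf B(t)$ of the splines of order $p$. The orders $p=1,2,4$ give constant, linear and cubic splines. Write $\mathbf B_l(t)$ for the Kronecker product of $\mathbf B(t)$ with the $l$th unit vector of $\mathbb R^d$, and let $\mathbf D_{ij}=\mathbf B(T_{ij})\otimes\mathbf X_{ij}$. The least squares estimator is

$$\hat m_l(t)=\mathbf B_l(t)^{\mathsf T}\hat{\mathbf V}^{-1}\mu^{-1}\sum_{i,j}\mathbf D_{ij}Y_{ij},\qquad \hat{\mathbf V}=\mu^{-1}\sum_{i,j}\mathbf D_{ij}\mathbf D_{ij}^{\mathsf T}.$$

Let $\mathbf V=\mathsf E\hat{\mathbf V}$ and $\xi_i=\sum_j\mathbf D_{ij}e_{ij}$. Define $\hat\xi_i$ in the same way from the residuals. The asymptotic variance and its sandwich estimator are

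$$\sigma_{n,l}^2(t)=\mu^{-2}n\,\mathsf E\{\mathbf B_l(t)^{\mathsf T}\mathbf V^{-1}\xi_1\}^2,\qquad \hat\sigma_{n,l}^2(t)=\mu^{-2}\sum_i\{\mathbf B_l(t)^{\mathsf T}\hat{\mathbf V}^{-1}\hat\xi_i\}^2 .$$

In the setting of Gu et al. (2014), $\sigma_{n,l}$ is their $\sigma_{n,ll}$. Fix a set $\mathcal S\subset\{1,\dots,d\}$ with $q\ge1$ elements, and define

$$\Delta_n=\max_{l\in\mathcal S}\sup_{t\in[0,1]}\frac{|\hat m_l(t)-m_l(t)|}{\sigma_{n,l}(t)}.$$

Define $\hat\Delta_n$ with $\hat\sigma_{n,l}$ in place of $\sigma_{n,l}$. An undefined statistic is set to $+\infty$.

The law of $\Delta_n$ is expressed through a process that depends only on $p$. Let

$$g_j=\int M_p(x)M_p(x-j)\,dx,\qquad \omega_j=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos(jy)}{\sum_kg_k\cos(ky)}\,dy .$$

Let $(\zeta_j)_{j\in\mathbb Z}$ be a centered stationary Gaussian sequence with covariances $\omega_j$, and put

$$S(x)=\sum_j\zeta_jM_p(x-j),\qquad v^2(x)=\mathsf{Var}\,S(x),\qquad Z(x)=S(x)/v(x).$$

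For $p\ge2$ let

$$\ell(x)=\{\mathsf{Var}\,Z'(x)\}^{1/2},\qquad L_p=\int_0^1\ell(x)\,dx. \tag{2}$$

For linear splines $\omega_j=\sqrt3(\sqrt3-2)^{|j|}$. On $[0,1]$ the unit vectors $Z(x)$ then trace an arc of a great circle, so $L_2=\arccos(\sqrt3-2)$.

With $\phi$ and $\bar\Phi$ denoting the standard normal density and upper tail, define

$$\lambda_p(u)=\begin{cases}2\bar\Phi(u),&p=1,\\[2pt] \dfrac{L_2}{\pi}e^{-u^2/2}-2\displaystyle\int_0^u\phi(z)\,\bar\Phi^2\big(\sqrt{u^2-z^2}\big)\,dz,&p=2,\\[8pt] \dfrac{L_p}{\pi}e^{-u^2/2},&p\ge3.\end{cases} \tag{3}$$

In Assumptions (A1)–(A5) of Appendix A, $s$ is the Hölder smoothness of the $m_l$. The variables $|\mathbf X_{ij}|^2$ and $|\mathbf X_{ij}e_{ij}|$ have $\kappa>2$ moments, and $K\le n^\vartheta$ for some $\vartheta<1-2/\kappa$.

**Theorem 1** *Let $p\ge1$. Suppose that (A1)–(A5) hold with $s\le p$, and that $\beta_n=(nh^{2s+1}\log n)^{1/2}\to0$. Then there are $c,C>0$ such that, for large $n$,*

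$$\sup_{u\ge0}\big|P(\Delta_n\le u)-\exp\{-qK\lambda_p(u)\}\big|\le C(n^{-c}+\beta_n).$$

*In particular, $P\{a_K(\Delta_n-b_K)\le y\}\to\exp(-2e^{-y})$ for all real $y$, where*

$$a_K=(2\log K)^{1/2},\qquad b_K=a_K+a_K^{-1}\begin{cases}\log\{q/(\sqrt{2\pi}\,a_K)\},&p=1,\\ \log\{qL_p/(2\pi)\},&p\ge2.\end{cases}$$

*The same statements hold for $\hat\Delta_n$.*

**Remark 1** The Gumbel limit with $p=s=q=1$ contains Theorem 2 of Gu et al. (2014); see Appendix A.1. At their critical value, the expansion of Mills' ratio gives

$$K\lambda_1=-\log(1-\alpha)\Big[1-\{1+o(1)\}\frac{(\log\log K)^2}{16\log K}\Big].$$

Their coverage error is therefore of order $(\log\log n)^2/\log n$ even when $\beta_n$ is polynomially small. This is the familiar slow convergence of normal extremes (Hall 1979). The integral in (3) corrects for the corners of a linear spline, and omitting it leaves an error of order $(\log n)^{-1/2}$.

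To include the bias, let $\mathfrak B_p$ be the $p$th Bernoulli polynomial and $\{x\}$ the fractional part of $x$. With $f,\mathbf H,\boldsymbol\Gamma$ as in (A2) and (A3), put

$$\psi(x)=\frac{\mathfrak B_p(\{x\})}{p!\,v(x)},\qquad \sigma_l^2(t)=\frac{(\mathbf H^{-1}\boldsymbol\Gamma\mathbf H^{-1})_{ll}(t)}{f(t)},\qquad \nu_l(t)=\frac{\mu^{1/2}h^p\,m_l^{(p)}(t)}{\sigma_l(t)}.$$

For a smooth function $w$ on $[0,1]$ and $p\ge2$, define

$$\mathcal R(w)=\int_0^1\phi(w)\big\{\ell\,\phi(w'/\ell)-w'\bar\Phi(w'/\ell)\big\}\,dx.$$

Set $\mathcal C(w)=0$ for $p\ge3$. For $p=2$, write $\varrho(x)=\mathsf EZ(0)Z(x)$ and set

$$\mathcal C(w)=\int_{-\infty}^{w(0)}\phi(z)\,\bar\Phi^2\Big(\inf_{0<x\le1}\frac{w(x)-z\varrho(x)}{\sqrt{1-\varrho^2(x)}}\Big)dz.$$

Finally, let

$$\lambda_1(u,\nu)=2\bar\Phi(u-|\nu|/2),\qquad \lambda_p(u,\nu)=\sum_{\pm}(\mathcal R-\mathcal C)(u\pm\nu\psi)\quad(p\ge2). \tag{4}$$

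**Theorem 2** *Let $p\ge1$, and suppose that (A1)–(A5) hold with $s>p$. There is a constant $C_0$, depending only on $p$ and the model, with the following property. If*

$$K\ge C_0(n/\log n)^{1/(2p+1)}, \tag{5}$$

*then there are $c,C>0$ such that, for large $n$,*

$$\sup_{u\ge\sqrt{\log K}}\big|P(\Delta_n\le u)-e^{-\Lambda_n(u)}\big|\le Cn^{-c},\qquad \Lambda_n(u)=K\sum_{l\in\mathcal S}\int_0^1\lambda_p\{u,\nu_l(t)\}\,dt.$$

*Moreover $P(\Delta_n\le\sqrt{\log K})\le Cn^{-c}$. The same statements hold for $\hat\Delta_n$.*

Condition (5) admits every $K\asymp n^{1/(2p+1)}$, which is the mean square optimal order. It reaches down to the order at which bias and stochastic error balance in the supremum norm.

## 3 Asymptotic confidence regions

### 3.1 SCCs with and without undersmoothing

Fix $\alpha\in(0,1)$, and let $Q$ be the largest root of $qK\lambda_p(Q)=-\log(1-\alpha)$. For $p\ge3$,

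$$Q=\Big\{2\log\frac{qKL_p}{-\pi\log(1-\alpha)}\Big\}^{1/2}.$$

**Corollary 1** *Under the conditions of Theorem 1, the corridors*

$$\hat m_l(t)\pm Q\,\hat\sigma_{n,l}(t),\qquad t\in[0,1],\ l\in\mathcal S, \tag{6}$$

*have joint coverage probability $1-\alpha+O(n^{-c}+\beta_n)$.*

For example, take cubic splines with $s=4$, $\kappa>9/4$ and $K\asymp n^{1/9}\log n$. The width is then of order $n^{-4/9}\log n$. The corridors of Gu et al. (2014) have width of larger order than $n^{-1/3}$, however smooth the coefficient functions are.

**Corollary 2** *Under the conditions of Theorem 2, let $\mathcal S=\{l\}$ and $G=m_l^{(p)}/\sigma_l\not\equiv0$. If $a_K\mu^{1/2}h^p\to\theta\in[0,\infty]$, the coverage probability of (6) tends to $(1-\alpha)^{\Theta(\theta)}$. Here $\Theta(\infty)=\infty$ and*

$$\Theta(\theta)=\begin{cases}\int_0^1e^{\theta|G(t)|/2}\,dt,&p=1,\\[2pt] L_p^{-1}\int_0^1\!\int_0^1\ell(x)\cosh\{\theta G(t)\psi(x)\}\,dx\,dt,&p\ge2.\end{cases}$$

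*Consequently, (6) is asymptotically exact if and only if $nh^{2p+1}\log n\to0$.*

Under these conditions the coverage of (6) tends to zero at the mean square optimal order of $K$. Theorem 2 shows how to repair this. Let $\tilde m_l$ be the least squares spline of order $p+1$ with $\tilde K=\lceil n^{1/(2p+3)}\rceil$ cells, and put

$$\hat\nu_l(t)=h^p\,\tilde m_l^{(p)}(t)\,v(Kt)/\hat\sigma_{n,l}(t).$$

Define $\hat\Lambda_n$ by substituting $\hat\nu_l$ for $\nu_l$. Let $\hat Q$ be the smallest root of $\hat\Lambda_n(u)=-\log(1-\alpha)$ in $[\sqrt{\log K},\infty)$, with $\hat Q=Q$ if there is none.

**Corollary 3** *Under the conditions of Theorem 2, with $C_0$ enlarged if necessary, the corridors $\hat m_l(t)\pm\hat Q\,\hat\sigma_{n,l}(t)$, $t\in[0,1]$, $l\in\mathcal S$, have joint coverage probability $1-\alpha+O(n^{-c})$.*

### 3.2 Implementation

The corridor (6) needs one least squares fit, its residuals, and the constant $L_p$. Since $v^2$ and $\mathsf{Var}\,S'$ are polynomials on $(0,1)$, the constant is a one-dimensional integral of

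$$\ell=\{\mathsf{Var}\,S'-(v')^2\}^{1/2}/v.$$

Numerically, $L_2\approx1.84$, $L_3\approx1.78$ and $L_4\approx1.80$. The proofs do not use these decimal values. Corollary 3 needs one further fit and a numerical integration. All our guarantees are asymptotic, and we have not optimized $c$ or $C_0$.

## 4 Decomposition

Let $\mathbf m^*$ be the spline approximation of $\mathbf m=(m_l)_{l\le d}$ given by Lemma 2. Put $\mathbf r=\mathbf m-\mathbf m^*$ and $\pi_i=\sum_j\mathbf D_{ij}\mathbf X_{ij}^{\mathsf T}\mathbf r(T_{ij})$. Least squares reproduces splines, so

$$\hat m_l-m_l=\mathbf B_l^{\mathsf T}\hat{\mathbf V}^{-1}\mu^{-1}\sum_i\xi_i+\Big(\mathbf B_l^{\mathsf T}\hat{\mathbf V}^{-1}\mu^{-1}\sum_i\pi_i-r_l\Big). \tag{7}$$

We have $\mathbf V=h^{-1}\int_0^1\mathbf B\mathbf B^{\mathsf T}\otimes f\mathbf H\,dt$. Define also

$$\boldsymbol\Omega=h^{-1}\int_0^1\mathbf B\mathbf B^{\mathsf T}\otimes f\boldsymbol\Gamma\,dt,\qquad \mathbf z=h^{-1}\int_0^1\mathbf B\otimes f\mathbf H\mathbf r\,dt,\qquad \boldsymbol\Sigma=\mathbf V^{-1}\boldsymbol\Omega\mathbf V^{-1}.$$

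Let $v_{n,l}^2=\mathbf B_l^{\mathsf T}\boldsymbol\Sigma\mathbf B_l$ and $\boldsymbol\zeta_n\sim N(0,\boldsymbol\Sigma)$. After standardization, the two terms of (7) will be replaced by

$$Z_{n,l}=\mathbf B_l^{\mathsf T}\boldsymbol\zeta_n/v_{n,l},\qquad \delta_l=\mu^{1/2}(\mathbf B_l^{\mathsf T}\mathbf V^{-1}\mathbf z-r_l)/v_{n,l}.$$

Throughout, $\epsilon_n$ denotes a nonrandom quantity that is $O(n^{-c})$ for some $c>0$. It may change from line to line, and it absorbs powers of $\log n$. Let $R=\lceil\log^2n\rceil$. A point or cell is *inner* if it lies in $[Rh,1-Rh]$.

**Proposition 1** *Under (A1)–(A5), $\|\delta_l\|_\infty\le C\mu^{1/2}h^{\min(s,p)}$. Under the conditions of Theorem 2, $\delta_l(t)=-\nu_l(t)\psi(Kt)+O(\epsilon_n)$ uniformly over inner $t$.*

The Bernoulli form of the spline bias is known; see Barrow and Smith (1978), Zhou et al. (1998) and Cattaneo et al. (2020). We prove the version needed here.

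To treat both theorems together, let $\Delta_n^G=\max_{l\in\mathcal S}\|Z_{n,l}+\delta_l\|_\infty$ in the setting of Theorem 2. In the setting of Theorem 1, define $\Delta_n^G$ with $\delta_l$ replaced by zero, and $\Lambda_n$ with $\nu_l$ replaced by zero.

**Proposition 2** *The Kolmogorov distance from the law of $\Delta_n$, or of $\hat\Delta_n$, to that of $\Delta_n^G$ is at most $\epsilon_n+C\beta_n$ in the setting of Theorem 1. It is at most $\epsilon_n$ in the setting of Theorem 2.*

The next proposition identifies (4) with the probability that a run of exceedances starts in a given cell. Let

$$A_k=A_k(u,\nu)=\Big\{\sup_{k\le x<k+1}|Z(x)-\nu\psi(x)|>u\Big\}.$$

**Proposition 3** *There are $\eta_0,c,u_0>0$, depending only on $p$, such that uniformly for $u\ge u_0$ and $|\nu|\le\eta_0u$,*

$$\lambda_p(u,\nu)=P(A_0\setminus A_{-1})\{1+O(e^{-cu^2})\},\qquad \tfrac23\bar\Phi(u)\le\tfrac13P(A_0)\le\lambda_p(u,\nu)\le2P(A_0).$$

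**Proposition 4** *In either setting, $\sup_{u\ge\sqrt{\log K}}|P(\Delta_n^G\le u)-e^{-\Lambda_n(u)}|\le\epsilon_n$. Moreover $\Lambda_n(\sqrt{\log K})\ge K^c$ for some $c>0$ and all large $n$.*

Counting the starts of runs is a classical device (O'Brien 1987). For stationary Gaussian processes, Kratz and Rootzén (1997) showed that a Poisson approximation with the Rice mean has polynomial accuracy. The exponentially small error in Proposition 3 is of the kind known for tube formulas (Taylor et al. 2005). We argue directly in order to allow corners and curved barriers.

## Appendix A

Constants $c,C>0$ and $\rho\in(0,1)$ do not depend on $n$ and may change between occurrences. An event holds *with high probability* (w.h.p.) if its complement has probability at most $\epsilon_n$. For a matrix or vector, $|\cdot|_{\max}$ is the largest absolute entry. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

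### A.1 Technical assumptions

Fix $s>0$ and $\kappa>2$.

- **(A1)** Each $m_l$ has $\lceil s\rceil-1$ derivatives on $[0,1]$. The last is Hölder continuous with exponent $s-\lceil s\rceil+1$.
- **(A2)** Subjects are i.i.d. with a law not depending on $n$. Moreover $N_i\ge1$ and $\mathsf EN_i^{\kappa+1}<\infty$. Given $N_i$, the $T_{ij}$ are i.i.d. with a fixed density $f$ on $[0,1]$.
- **(A3)** Write $\mathsf E_i$ for expectation given $(N_i,T_{i1},\dots,T_{iN_i})$. Then
$$\mathsf E_i\mathbf X_{ij}e_{ij}=0,\qquad \mathsf E_i\mathbf X_{ij}\mathbf X_{ij}^{\mathsf T}=\mathbf H(T_{ij}),\qquad \mathsf E_i\mathbf X_{ij}\mathbf X_{ij}^{\mathsf T}e_{ij}^2=\boldsymbol\Gamma(T_{ij}),$$
and $\mathsf E_i(|\mathbf X_{ij}|^{2\kappa}+|\mathbf X_{ij}e_{ij}|^\kappa)\le C$.
- **(A4)** The function $f$ and the eigenvalues of $\mathbf H$ and $\boldsymbol\Gamma$ lie in $[c,C]$. The functions $f,\mathbf H,\boldsymbol\Gamma$ are Hölder continuous with some positive exponent.
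- **(A5)** For large $n$, $n^{\vartheta_0}\le K\le n^\vartheta$, where $0<\vartheta_0\le\vartheta<1-2/\kappa$.

Nothing further is assumed about dependence within a subject. The bound $1-2/\kappa$ has the same form as the one that Neumeyer et al. (2025) require for histograms.

The model of Gu et al. (2014) satisfies the moment conditions with some $\kappa>6$. Thus (A5) permits $\vartheta=2/3$, whereas they require $\vartheta<1/2$. Their undersmoothing requirement is $\beta_n\to0$ with $s=1$. For $p=1$, Theorem 1 does not need the continuity in (A4); see the proof of Proposition 4.

### A.2 Preliminaries

Lemmas 1–3 and 5 assume (A1)–(A5).

**Lemma 1** *The eigenvalues of $\mathbf V$ and $\boldsymbol\Sigma$, and the spectrum of $(\omega_{j-k})$, lie in $[c,C]$. The $(J,J')$ blocks of $\mathbf V^{-1}$ and $\boldsymbol\Sigma$ are $O(\rho^{|J-J'|})$. For inner $t$, and $J,J'$ within a fixed distance of $Kt$,*

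$$(\boldsymbol\Sigma_{JJ'})_{ll}=\omega_{J-J'}\sigma_l^2(t)+O(\epsilon_n).$$

*In particular $c\le v_{n,l}\le C$, and $v_{n,l}(t)=\sigma_l(t)v(Kt)+O(\epsilon_n)$ for inner $t$.*

*Proof* After rescaling, the $p$ nonzero B-splines on any cell form the same polynomial basis. Hence $\mathbf G=h^{-1}\int_0^1\mathbf B\mathbf B^{\mathsf T}dt$ and $(g_{j-k})$ have spectra in $[c,C]$. The matrix $(\omega_{j-k})$ is the inverse of $(g_{j-k})$. Together with (A4), this gives the first assertion.

A positive definite banded matrix with spectrum in $[c,C]$ has an inverse whose entries decay geometrically, with constants depending only on $c$, $C$ and the bandwidth (Demko et al. 1984). Products preserve geometric decay. This gives the second assertion.

Define $\mathbf V_t,\boldsymbol\Omega_t$ by freezing $f,\mathbf H,\boldsymbol\Gamma$ at $t$. The matrices $\mathbf V-\mathbf V_t$ and $\boldsymbol\Omega-\boldsymbol\Omega_t$ are banded, with entries $O\{(1+|J-Kt|)\epsilon_n\}$ in block row $J$. Use the identity $\mathbf V^{-1}-\mathbf V_t^{-1}=\mathbf V^{-1}(\mathbf V_t-\mathbf V)\mathbf V_t^{-1}$ and geometric decay. They show that, in rows near $Kt$, the entries of $\boldsymbol\Sigma$ differ by $O(\epsilon_n)$ from those of

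$$\mathbf V_t^{-1}\boldsymbol\Omega_t\mathbf V_t^{-1}=\mathbf G^{-1}\otimes(f^{-1}\mathbf H^{-1}\boldsymbol\Gamma\mathbf H^{-1})(t).$$

Let $\mathbf W$ be the section of $(\omega_{J-J'})$ with the same indices as $\mathbf G$. The rows $0\le J\le K-p$ of $\mathbf G\mathbf W-\mathbf I$ vanish, and the other rows have bounded entries. So $\mathbf W-\mathbf G^{-1}=\mathbf G^{-1}(\mathbf G\mathbf W-\mathbf I)$ has entries $O(\rho^R)$ in rows near $Kt$. □

**Lemma 2** *There is a vector $\mathbf m^*$ of splines of order $p$ such that $\mathbf r=\mathbf m-\mathbf m^*$ satisfies $\|\mathbf r\|_\infty\le Ch^{\min(s,p)}$. If $s>p$, then uniformly in $t$,*

$$\mathbf r(t)=h^p\big[\mathbf m^{(p)}(t)\mathfrak B_p(\{Kt\})/p!+O(\epsilon_n)\big].$$

*Proof* For each $J$ choose a cell in the support of $B_J$. Project a bounded function $F$ in $L^2$ onto the polynomials of degree below $p$ on that cell, and let $\gamma_J(F)$ be the coefficient of $B_J$. The operator $\Pi F=\sum_J\gamma_J(F)B_J$ is linear, local and bounded in the supremum norm, and it reproduces splines. For $s\le p$, take $m_l^*=\Pi m_l$ and apply Taylor's formula.

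For $s>p$ we may assume $s\le p+1$. Let $F(t)=m_l(t)-h^pm_l^{(p)}(t)\mathfrak B_p(\{Kt\})/p!$. The function $x^p-\mathfrak B_p(\{x\})$ is a spline of order $p$ with integer knots. By Taylor's formula, $F$ is therefore within $O(h^s)$ of a spline on every interval of length $O(h)$. Take $m_l^*=\Pi F$. □

Put $W_i=\sum_j(1+|\mathbf X_{ij}|^2+|\mathbf X_{ij}e_{ij}|)$. Let $I_{iJ}$ indicate that subject $i$ has a time in the support of $B_J$. By (A2)–(A4),

$$\mathsf EW_i^\kappa\le C,\qquad \mathsf EW_i^\kappa I_{iJ}\le Ch. \tag{8}$$

By (A5), we can choose $c_1>0$ so that $\tau=\mu^{1/2}n^{-c_1}$ satisfies $n\tau^{-\kappa}\le\epsilon_n$. Define

$$\xi_i^\circ=\xi_i1(W_i\le\tau)-\mathsf E\,\xi_i1(W_i\le\tau),\qquad \mathbf U=\mu^{-1/2}\sum_i\xi_i^\circ.$$

**Lemma 3** *We have $|\mathsf{Cov}\,\mathbf U-\boldsymbol\Omega|_{\max}\le\epsilon_n$ and $\|\mu\sigma_{n,l}^2-v_{n,l}^2\|_\infty\le\epsilon_n$. W.h.p.,*

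$$|\mathbf U|_{\max}\le C\sqrt{\log n},\qquad \Big|\mu^{-1/2}\sum_i\xi_i-\mathbf U\Big|_{\max}\le\epsilon_n,$$

$$\|\hat{\mathbf V}^{-1}-\mathbf V^{-1}\|_\infty\le\epsilon_n,\qquad \Big|\mu^{-1}\sum_i\pi_i-\mathbf z\Big|_{\max}\le\epsilon_nh^{\min(s,p)},$$

$$\|\hat m_l-m_l\|_\infty\le C\{(\log n/\mu)^{1/2}+h^{\min(s,p)}\},\qquad \|\mu\hat\sigma_{n,l}^2-v_{n,l}^2\|_\infty\le\epsilon_n.$$

*Proof* In $\mu^{-1}n\mathsf E\xi_1\xi_1^{\mathsf T}$, the terms with $j=j'$ sum to $\boldsymbol\Omega$. A term with $j\ne j'$ requires two independent times to fall in intervals of length $O(h)$. By the conditional Cauchy–Schwarz inequality, these terms contribute $O(h)$ to each entry.

By (8), truncation changes each entry of this normalized covariance by $O(\tau^{2-\kappa})$. It changes the mean of $\mu^{-1/2}\sum_i\xi_i$ by $O(\mu^{1/2}\tau^{1-\kappa})=O(\epsilon_n)$ in each coordinate. Also $\max_iW_i\le\tau$ w.h.p. Since $\|\mathbf V^{-1}\|_\infty\le C$, these facts and Bernstein's inequality give the assertions about $\sigma_{n,l}$ and $\mathbf U$.

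Next let $F_i$ be a function of subject $i$ with $|F_i|\le CW_i^2I_{iJ}$. The variables $F_i1(W_i\le\tau)$ are bounded by $C\tau^2$, and their variances sum to at most $C\tau^2\mu$. By Bernstein's inequality and (8), with probability $1-O(n^{-10})$,

$$\mu^{-1}\Big|\sum_iF_i1(W_i\le\tau)-n\mathsf EF_1\Big|\le C(n^{-c_1}\log n+\tau^{2-\kappa})\le\epsilon_n.$$

Apply this to $W_i^2I_{iJ}$ and to the entries of $\sum_j\mathbf D_{ij}\mathbf D_{ij}^{\mathsf T}$, $h^{-\min(s,p)}\pi_i$ and $\xi_i\xi_i^{\mathsf T}$. This gives the bound for $\sum_i\pi_i$. Since $\hat{\mathbf V}-\mathbf V$ is banded, a Neumann series gives the bound for $\hat{\mathbf V}^{-1}$. Then (7) gives the bound for $\hat m_l-m_l$, which is at most $\epsilon_n$.

Block $J$ of $\hat\xi_i-\xi_i$ is therefore bounded by $\epsilon_nW_iI_{iJ}$. Since $\mu^{-1}\sum_iW_i^2I_{iJ}\le C$, we obtain $|\mu^{-1}\sum_i\hat\xi_i\hat\xi_i^{\mathsf T}-\boldsymbol\Omega|_{\max}\le\epsilon_n$. The last assertion follows. □

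Parts (i) and (iii) of the next lemma follow from Chernozhukov et al. (2017, Proposition 2.1 and Lemma A.1). Part (iii) is Nazarov's inequality. Part (ii) is the Gaussian comparison inequality of Chernozhukov et al. (2022).

**Lemma 4** *Let $\mathbf N$ be a centered Gaussian vector in $\mathbb R^D$, $D\ge3$, with coordinate variances in $[1/2,2]$. The following bounds hold uniformly over rectangles $E$.*

*(i) Let $\mathbf Y$ be a sum of $n$ independent centered vectors with coordinates bounded by $b$, and let $\mathsf{Cov}\,\mathbf Y=\mathsf{Cov}\,\mathbf N$. Then $|P(\mathbf Y\in E)-P(\mathbf N\in E)|\le C\{b^2\log^7(Dn)\}^{1/6}$.*

*(ii) If $\mathbf N'$ is centered Gaussian, then $|P(\mathbf N'\in E)-P(\mathbf N\in E)|\le C|\mathsf{Cov}\,\mathbf N'-\mathsf{Cov}\,\mathbf N|_{\max}^{1/2}\log D$.*

*(iii) Moving every face of $E$ by at most $b$ changes $P(\mathbf N\in E)$ by at most $Cb\sqrt{\log D}$.*

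We also use an elementary fact. If a family of linear forms in $D$ centered jointly Gaussian variables has variances at most $\sigma^2$, then

$$\text{the supremum of their moduli is stochastically at most }\sigma\chi_D. \tag{9}$$

Here $\chi_D$ is the length of a standard normal vector in $\mathbb R^D$.

**Lemma 5** *Let $\varrho$ be the correlation of $Z_{n,l}(xh)$ and $Z_{n,l'}(yh)$. Then $1-\varrho^2\ge c$ if $l\ne l'$ or $|x-y|\ge1$. For $p\ge2$ we always have $1-\varrho^2\ge c\min(1,|x-y|^2)$.*

*Let $E_{lk}$ be the event that $|Z_{n,l}|$ exceeds $w\ge1$ on cell $k$. There is $c_0\in(0,1]$ such that*

$$P(E_{lk})\le Cw^pe^{-w^2/2},\qquad P(E_{lk}\cap E_{l'k'})\le Ce^{-(1+c_0)w^2/2}\quad\text{if }l\ne l'\text{ or }|k-k'|\ge2.$$

*The same statements hold for $Z$. In particular, $\ell\ge c$ on $(0,1)$ when $p\ge2$.*

*Proof* By Lemma 1,

$$1-\varrho^2\ge c\min_b|\mathbf B_{l'}(yh)-b\,\mathbf B_l(xh)|^2.$$

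Both vectors have squared length in $[1/p,1]$. They are orthogonal if $l\ne l'$ or $|x-y|\ge p$.

Otherwise, for $p\ge2$, use the identity $\sum_J(J+p/2-x)M_p(z-J)=z-x$. Restrict the vector $(J+p/2-x)_J$ to the indices active at $x$ or $y$. It has bounded length, is orthogonal to $\mathbf B(xh)$, and has inner product $y-x$ with $\mathbf B(yh)$. This proves the correlation bounds.

The tail bounds follow from (9). For the second one, apply it to the forms $\{Z_{n,l}(xh)\pm Z_{n,l'}(yh)\}/2$, whose variances are at most $1-c$. The proof for $Z$ is identical, and letting $y\to x$ gives $\ell\ge c$. □

The event $A_k$ says that $S$ leaves the interval $[-v(u-\nu\psi),\,v(u+\nu\psi)]$ somewhere on $[k,k+1)$. The events $A_{-1}$ and $A_0$ depend only on $\mathbf y=(\zeta_{-p},\dots,\zeta_0)$.

**Lemma 6** *Suppose $|\nu|\,\|\psi\|_\infty\le u/2$. Define $A'_{-1},A'_0$ by changing the covariance matrix of $\mathbf y$ by $O(\epsilon_n)$ and multiplying each endpoint function by a function that is uniformly $1+O(\epsilon_n)$. Then*

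$$|P(A_0'\setminus A'_{-1})-P(A_0\setminus A_{-1})|\le\epsilon_nP(A_0)+Cn^{-10}.$$

*Proof* Let $\mathbf y'$ be centered Gaussian with covariance within $O(\epsilon_n)$ of that of $\mathbf y$. The two densities have ratio $1+O(\epsilon_n)$ on the ball of radius $\log n$. Hence, uniformly over Borel sets $E$,

$$P(\mathbf y'\in E)=\{1+O(\epsilon_n)\}P(\mathbf y\in E)+O(n^{-10}). \tag{10}$$

Regard $A_k$ and $A_k'$ as subsets of $\mathbb R^{p+1}$. For some $b=O(\epsilon_n)$, both contain $(1+b)A_k$ and are contained in $(1-b)A_k$. Apply (10) to $\mathbf y/(1\pm b)$, and note that $P(A_{-1})=P(A_0)$. This shows that the symmetric difference of $A_k$ and $A'_k$ has probability at most $\epsilon_nP(A_0)+Cn^{-10}$ under the law of $\mathbf y$. One more application of (10) accounts for the change of covariance. □

### A.3 Proofs of Propositions 1–4

*Proof of Proposition 1* The first assertion follows from Lemmas 1 and 2. For the second, the translates of $M_p$ sum to one, so

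$$\int M_p(x-J)\mathfrak B_p(\{x\})\,dx=\int_0^1\mathfrak B_p(x)\,dx=0.$$

The function $f\mathbf H\mathbf m^{(p)}$ is Hölder continuous. Lemma 2 therefore gives $\mathbf z_J=O(h^p\epsilon_n)$ for $0\le J\le K-p$. The other blocks are $O(h^p)$, and at inner $t$ they enter $\mathbf B_l^{\mathsf T}\mathbf V^{-1}\mathbf z$ with weights $O(\rho^R)$.

By (5), $\mu^{1/2}h^p=O(\sqrt{\log n})$. Thus $\delta_l=-\mu^{1/2}r_l/v_{n,l}+O(\epsilon_n)$ at inner points. Now insert the expansions of Lemmas 1 and 2. □

*Proof of Proposition 2* Let $Z_l^\circ=\mathbf B_l^{\mathsf T}\mathbf V^{-1}\mathbf U/v_{n,l}$. In both settings $\mu^{1/2}h^{\min(s,p)}=O(\sqrt{\log n})$. By (7) and Lemma 3, w.h.p. both $\Delta_n$ and $\hat\Delta_n$ are within $\epsilon_n$ of $\max_{l\in\mathcal S}\|Z_l^\circ+\delta_l\|_\infty$. In the setting of Theorem 1 we delete $\delta_l$. This changes the maximum by at most $C\beta_n/\sqrt{\log n}$.

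As functions of $Kt$, the processes $Z_l^\circ$ and $Z_{n,l}$ are w.h.p. Lipschitz on each cell with constant $Cn$. So is $\delta_l$ when $s>p$. Restriction to $n^3$ equally spaced points in each cell therefore changes the maxima by at most $\epsilon_n$.

On this grid, the event that the maximum is at most $u$ is a rectangle in dimension at most $dn^4$. The vector of values of $Z^\circ_l$ is a sum of independent centered vectors with coordinates bounded by $C\tau\mu^{-1/2}=Cn^{-c_1}$. By Lemma 3, its covariances are within $\epsilon_n$ of those of the $Z_{n,l}$.

Parts (i) and (ii) of Lemma 4 show that the two grid maxima are within Kolmogorov distance $\epsilon_n$. Part (iii) converts the preceding changes of the maxima into probability errors $\epsilon_n$ and $C\beta_n$. □

*Proof of Proposition 3* Call a probability *negligible* if it is $O(e^{-(1+c)u^2/2})$ for some $c>0$. Consider a family of linear forms in boundedly many $\zeta_j$, with variances at most $1-c$. If $\eta_0$ is small, (9) shows that its supremum reaches $u-C|\nu|$ with negligible probability. We first show that $\lambda_p(u,\nu)-P(A_0\setminus A_{-1})$ is negligible.

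For $p=1$, the cells are independent and $A_0=\{|\zeta_0|+|\nu|/2>u\}$. So $P(A_0\setminus A_{-1})=\lambda_1(1-\lambda_1)$, and the claim holds.

Let $p\ge2$. Write $A_k^\pm$ for the event that $\pm Z>u\pm\nu\psi$ somewhere on $[k,k+1)$. By Lemma 5 and continuity, $\{Z(x)-Z(y)\}/2$ has variance at most $1-c$ for all $x,y\in[-1,1]$. Exceedances of both signs in $[-1,1]$ thus have negligible probability. Since $Z$ and $-Z$ have the same law, it suffices to compare $P(A_0^+\setminus A_{-1}^+)$ with $(\mathcal R-\mathcal C)(w)$, where $w=u+\nu\psi$.

Let $N^+$ be the number of upcrossings of $w$ by $Z$ in $(0,1)$. The Gaussian process $Z-w$ is continuously differentiable on each closed cell and has unit variance. By Bulinskaya's lemma it almost surely has no tangential zeros, and Rice's formula applies (Azaïs and Wschebor 2009, Chapters 1 and 3). Since $Z(x)$ and $Z'(x)$ are independent,

$$\mathsf EN^+=\int_0^1\phi\{w(x)\}\,\mathsf E\{Z'(x)-w'(x)\}_+\,dx=\mathcal R(w).$$

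Each crossing is a root of $(S-\nu\mathfrak B_p/p!)^2-u^2v^2$. This polynomial is almost surely nonzero, so $N^+\le2p$.

*The case $p=2$.* On $[0,1]$ the function $S$ is linear and $v''\ge c$. Hence $vw=uv+\nu\mathfrak B_2/2$ is convex when $\eta_0$ is small, and $\{x\in[0,1]:Z(x)>w(x)\}$ is an interval. It follows that

$$\mathcal R(w)=P\{Z(0)\le w(0),\,A_0^+\}.$$

The sequence $(\zeta_j)$ is Markov. For $0\le x\le1$ we can therefore write

$$Z(\pm x)=\varrho(x)Z(0)+\{1-\varrho^2(x)\}^{1/2}Y_\pm,$$

where $Z(0),Y_+,Y_-$ are independent standard normal variables. Since $w$ is even, conditioning on $Z(0)$ gives

$$P\{Z(0)\le w(0),\,A_0^+\cap A_{-1}^+\}=\mathcal C(w).$$

Subtraction yields $P(A_0^+\setminus A_{-1}^+)=\mathcal R(w)-\mathcal C(w)$.

*The case $p\ge3$.* Now $F=w-Z$ is continuously differentiable across the knots, with a piecewise continuous second derivative. If $\{x\in[-1,1]:F(x)<0\}$ is empty or connected, then almost surely $N^+$ equals the indicator of $A_0^+\setminus A_{-1}^+$. Otherwise there are $x<y$ in $[-1,1]$ with $F(x)=F(y)=0$ and $F>0$ on $(x,y)$. Since $N^+\le2p$, it remains to show that such a gap has negligible probability.

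We have $\mathsf EZZ''=-\ell^2\le-c$ and $\mathsf{Var}\,Z''\le C$. We can thus fix $b>0$ such that $\mathsf{Var}(Z+bZ'')\le1-c$ away from the knots.

If $y-x\ge\pi\sqrt b$, then $\{Z(x)+Z(y)\}/2\ge u-C|\nu|$. By Lemma 5 these forms have variances at most $1-c$, so this has negligible probability.

If $y-x<\pi\sqrt b$, put $\varsigma(z)=\sin\{\pi(z-x)/(y-x)\}$. Two integrations by parts give

$$\int_x^y(F+bF'')\varsigma\,dz=\Big\{1-\frac{b\pi^2}{(y-x)^2}\Big\}\int_x^yF\varsigma\,dz<0.$$

At some point, therefore, $Z+bZ''>w+bw''\ge u-C|\nu|$. By the choice of $b$, this also has negligible probability.

*Relative error.* Since $\mathfrak B_p$ has a zero in $(0,1)$, we have $P(A_0)\ge2\bar\Phi(u)$. By periodicity,

$$P(A_0\setminus A_{-1})\le P(A_0)\le2P(A_0\setminus A_{-1})+P(A_0\cap A_{-2}).$$

The last term is negligible by Lemma 5. Negligible terms are $O(e^{-cu^2})P(A_0)$, and all the assertions follow. □

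*Proof of Proposition 4* Write $a=a_K$ and $\eta=c_0/50$, with $c_0$ from Lemma 5. In the setting of Theorem 2, $\delta_l$ and $\nu_l$ are bounded by $C\mu^{1/2}h^p$, where $C$ does not depend on $C_0$. Also $\log K\ge(\log n)/(2p+2)$ for large $n$. We can therefore choose $C_0$ so that

$$\|\delta_l\|_\infty\le\eta a,\qquad \|\nu_l\|_\infty\|\psi\|_\infty\le\eta a,\qquad \|\nu_l\|_\infty\le\eta_0\sqrt{\log K}. \tag{11}$$

In the setting of Theorem 1 these functions have been replaced by zero, so (11) is trivial.

*Step 1: the relevant levels.* Proposition 3 and (9) give, for large $n$,

$$\Lambda_n(u)\ge K^\eta\ \ \text{if }\sqrt{\log K}\le u\le(1-2\eta)a,\qquad \Lambda_n(u)\le K^{-\eta}\ \ \text{if }u\ge(1+2\eta)a. \tag{12}$$

This proves the second assertion. Distribution functions are monotone, so it suffices to prove the first for $u\in\mathcal U=[(1-2\eta)a,(1+2\eta)a]$.

Let $A_{lk}$ be the event that $|Z_{n,l}+\delta_l|$ exceeds $u$ on cell $k$. On this event $|Z_{n,l}|$ exceeds $(1-3\eta)a$. By Lemma 5 and Proposition 3,

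$$P(A_{lk})+\lambda_p\{u,\nu_l(t)\}\le CK^{-1+7\eta},\qquad P(A_{lk}\cap A_{l'k'})\le CK^{-1-c_0+12\eta}. \tag{13}$$

The second bound holds when $l\ne l'$ or $|k-k'|\ge2$.

*Step 2: one cell.* Suppose cells $k-1$ and $k$ are inner, and let $t$ lie in cell $k$. Divide the $p+1$ coefficients that determine $Z_{n,l}$ on these cells by $\sigma_l(t)$. By Lemma 1, Proposition 1 and Hölder continuity, $A_{l,k-1}$ and $A_{lk}$ then have the form $A'_{-1}$ and $A'_0$ of Lemma 6, with $\nu=\nu_l(t)$. Lemma 6 and Proposition 3 apply, and $\bar\Phi(u)\ge K^{-2}$ on $\mathcal U$. Averaging over $t$ gives

$$P(A_{lk}\setminus A_{l,k-1})=\{1+O(\epsilon_n)\}\,K\int_{kh}^{(k+1)h}\lambda_p\{u,\nu_l(t)\}\,dt. \tag{14}$$

For $p=1$ in the setting of Theorem 1, the values of $Z_{n,l}$ on different cells are independent standard normal variables. In that case (14) holds without any continuity assumption.

*Step 3: blocks.* Let $K_0=\lceil K^{c_0/4}\rceil$. Discard $R+1$ cells at each end of $[0,1]$. Arrange the remaining cells into blocks of $K_0$ cells separated by discarded gaps of $R$ cells; the last piece may be shorter. There are $O(K/K_0)$ blocks and $O(RK/K_0)$ discarded cells.

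By (13), the probability of an exceedance in a discarded cell is $O(RK^{7\eta}/K_0)=O(\epsilon_n)$. The contribution of those cells to $\Lambda_n(u)$ has the same bound.

Different blocks involve disjoint sets of coordinates of $\boldsymbol\zeta_n$. Setting the covariances between these sets to zero changes their covariance matrix by $O(K\rho^R)$ in Frobenius norm, and keeps its eigenvalues in $[c,C]$. By the Gaussian formula for relative entropy and Pinsker's inequality, the law changes by $O(K\rho^R)=O(\epsilon_n)$ in total variation.

Let $P_I$ be the probability that $A_{lk}$ occurs for some $l\in\mathcal S$ and some $k$ in block $I$. By (13), $\sum_IP_I^2\le CK_0K^{-1+14\eta}\le\epsilon_n$. Therefore

$$P(\Delta_n^G\le u)=\prod_I(1-P_I)+O(\epsilon_n)=\exp\Big(-\sum_IP_I\Big)+O(\epsilon_n). \tag{15}$$

*Step 4: summation.* Suppose there is no exceedance in the cell preceding block $I$. Then $I$ contains an exceedance exactly when one of the events $A_{lk}\setminus A_{l,k-1}$, $k\in I$, $l\in\mathcal S$, occurs. Two such events with the same $l$ and consecutive $k$ are disjoint. All other pairs are covered by (13). Bonferroni's inequalities give

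$$\sum_I\Big|P_I-\sum_{l\in\mathcal S}\sum_{k\in I}P(A_{lk}\setminus A_{l,k-1})\Big|\le C\big(K^{7\eta}/K_0+K_0K^{-c_0+12\eta}\big)\le\epsilon_n.$$

With (14), this yields $\sum_IP_I=\{1+O(\epsilon_n)\}\Lambda_n(u)+O(\epsilon_n)$. Insert this into (15), and use $\sup_{x\ge0}|e^{-(1+b)x}-e^{-x}|\le C|b|$ for $|b|\le1/2$. □

### A.4 Proofs of Theorems 1 and 2

Theorem 2 follows from Propositions 2 and 4.

For $u\ge\sqrt{\log K}$, the same propositions give the bound of Theorem 1 with $\lambda_p(u,0)$ in place of $\lambda_p(u)$. For a constant barrier, $\mathcal R(u)=L_pe^{-u^2/2}/(2\pi)$. The two functions thus coincide when $p\ne2$.

Let $p=2$. Then $\varrho(x)$ ranges over $[-\varrho_0,1)$, where $\varrho_0=2-\sqrt3$. For $0\le z<u$, the infimum in $\mathcal C(u)$ equals $\sqrt{u^2-z^2}$. For $z<0$ the integrand is at most $\phi(z)\exp\{-(u-\varrho_0|z|)_+^2\}$. By the Cauchy–Schwarz inequality,

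$$(u-\varrho_0|z|)_+^2+z^2/4\ge u^2/(1+4\varrho_0^2)\ge3u^2/4.$$

Hence $\lambda_2(u,0)=\lambda_2(u)+O(e^{-3u^2/4})$. Moreover, the bound $\bar\Phi(y)\le e^{-y^2/2}/2$ for $y\ge0$ gives

$$2\int_0^u\phi(z)\bar\Phi^2\big(\sqrt{u^2-z^2}\big)\,dz\le\frac{\min(u,2/u)}{2\sqrt{2\pi}}\,e^{-u^2/2}. \tag{16}$$

Since $L_2>\pi/2$, it follows that $\lambda_2(u)\ge ce^{-u^2/2}$ for all $u\ge0$. So $\lambda_2(u,0)/\lambda_2(u)=1+O(\epsilon_n)$ for $u\ge\sqrt{\log K}$, and the replacement is justified.

For $u<\sqrt{\log K}$, the probability is at most $\epsilon_n+C\beta_n$ by monotonicity. The exponential is at most $\epsilon_n$, because $\lambda_p(u)\ge ce^{-u^2/2}/(1+u)$ for every $p$.

Finally, (3), (16) and Mills' ratio give $qK\lambda_p(b_K+y/a_K)\to2e^{-y}$. This proves the Gumbel limit. □

### A.5 Proofs of Corollaries 1–3

Corollary 1 is Theorem 1 at $u=Q$.

*Proof of Corollary 2* We have $Q/a_K\to1$. By Theorem 2, the coverage probability is $(1-\alpha)^{\Theta_n}+o(1)$, where

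$$\Theta_n=\int_0^1\lambda_p\{Q,\nu_l(t)\}\,dt\Big/\lambda_p(Q).$$

Let $\theta<\infty$. Then $Q\nu_l\to\theta G$ uniformly. For $p=1$, Mills' ratio gives $\Theta_n\to\Theta(\theta)$. For $p\ge2$, the derivatives of the barriers tend to zero. So, uniformly in $t$,

$$\mathcal R\{Q\pm\nu_l(t)\psi\}=\frac{e^{-Q^2/2}}{2\pi}\Big\{\int_0^1\ell(x)e^{\mp\theta G(t)\psi(x)}dx+o(1)\Big\}.$$

These barriers lie in $[Q-C/Q,\,Q+C/Q]$. For $p=2$ their $\mathcal C$ terms are therefore at most $\mathcal C(Q-C/Q)+C\phi(Q)/Q$. By the bounds in A.4, this is $O(e^{-Q^2/2}/Q)$. Again $\Theta_n\to\Theta(\theta)$.

Let $\theta=\infty$. The set of pairs $(\mathbf y,\nu)$ for which $A_0(Q,\nu)$ fails is convex and symmetric. Marginals of log-concave functions are log-concave (Prékopa 1973), so $P\{A_0(Q,\nu)\}$ is nondecreasing in $|\nu|$. Proposition 3 then gives $\lambda_p(Q,\nu)\ge\lambda_p(Q,\nu')/6$ for $|\nu'|\le|\nu|\le\eta_0Q$. Hence $\liminf\Theta_n\ge\Theta(\theta')/6$ for every finite $\theta'$. Letting $\theta'\to\infty$ shows that $\Theta_n\to\infty$.

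Since $\Theta(0)=1$ and $\Theta(\theta)>1$ for $\theta>0$, the last assertion follows by passing to subsequences. □

*Proof of Corollary 3* We may assume $s\le p+1$. The pilot fit satisfies (A5), so Lemma 3 applies to it with order $p+1$. On each pilot cell, subtract from $\tilde m_l$ the Taylor polynomial of $m_l$ of degree $p$. Equivalence of norms on polynomials then gives, w.h.p.,

$$\|\tilde m_l^{(p)}-m_l^{(p)}\|_\infty\le C\tilde K^p\{(\tilde K\log n/n)^{1/2}+\tilde K^{-s}\}\le\epsilon_n.$$

By Lemmas 1 and 3, w.h.p. $\hat\nu_l=\nu_l+O(\epsilon_n)$ at inner points, and $|\hat\nu_l|\le C\mu^{1/2}h^p$ everywhere. For large $C_0$, the bounds on $\nu_l$ in (11) thus hold for $\hat\nu_l$, and (12) holds for $\hat\Lambda_n$. By continuity in $u$, the root $\hat Q$ exists and lies in $\mathcal U$.

Apply Lemma 6 and Proposition 3 at inner points, and the first bound of (13), which also holds for $\hat\nu_l$, elsewhere. This gives

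$$\hat\Lambda_n=\{1+O(\epsilon_n)\}\Lambda_n+O(\epsilon_n)\quad\text{uniformly on }\mathcal U.$$

So w.h.p. $\hat Q$ belongs to the nonrandom compact set $\{u\in\mathcal U:|e^{-\Lambda_n(u)}-(1-\alpha)|\le\epsilon_n\}$. Let $Q_-$ and $Q_+$ be the smallest and largest elements of this set. Then

$$P(\hat\Delta_n\le Q_-)-\epsilon_n\le P(\hat\Delta_n\le\hat Q)\le P(\hat\Delta_n\le Q_+)+\epsilon_n.$$

By Theorem 2, both bounds equal $1-\alpha+O(\epsilon_n)$. □
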